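# Sauer's Lemma with Several Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-dimension compares each coordinate with one threshold. We allow $\ell$ thresholds, and show that a subset of $\{0,\dots,N\}^m$ whose resulting dimension is $d$ has at most $\ell^mN^dm^{O_\ell(d)}$ elements. Neither the base $\ell$ nor the power $N^d$ can be improved. The case $m=2$ is the Marcus–Tardos theorem on forbidden permutation matrices. As an application, we show that the growth of a class of real functions under quantization is governed by two integers.

## 1. Introduction

Write $[m]=\{1,\dots,m\}$. For $F\subseteq\mathbf R^m$ and $I\subseteq[m]$, let $F_{|I}$ be the set of restrictions $f_{|I}$ with $f\in F$.

An *$\ell$-division* is a partition of $\mathbf R$ into $\ell+1$ intervals
$$(-\infty,y_1),\ [y_1,y_2),\ \dots,\ [y_\ell,\infty)$$
by thresholds $y_1<\dots<y_\ell$. Divisions $\theta_i$, $i\in I$, cut $\mathbf R^I$ into $(\ell+1)^{|I|}$ *cells*. If $F_{|I}$ meets every cell, we say that $F$ *$\ell$-shatters* $I$ and that the $\theta_i$ *witness* this. Let $\dim_\ell(F)$ be the largest size of a set that $F$ $\ell$-shatters.

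This number is nonincreasing in $\ell$. It does not increase on passing to a subset or a restriction of $F$ or, for finite $F$, on applying a nondecreasing map to a coordinate.

For $N_1,\dots,N_m\ge\ell$, let $P_\ell(d,m,N_1,\dots,N_m)$ be the largest size of a set $F\subseteq\prod_i\{0,\dots,N_i\}$ with $\dim_\ell(F)\le d$, and put
$$\Phi_\ell(d,m,N_1,\dots,N_m)=\sum_{S\subseteq[m],\,|S|\le d}\ell^{\,m-|S|}\prod_{i\in S}(N_i+1-\ell).$$
When all $N_i$ equal $N$ we write $P_\ell(d,m,N)$ and $\Phi_\ell(d,m,N)$.

Pollard's pseudo-dimension is $\dim_1$, and Haussler and Long extended Sauer's lemma [Sau72] to it.

**Theorem 1.1 ([HL91]):** *$P_1=\Phi_1$.*

They contrast this notion with the older one in which $I$ is shattered only if $F_{|I}=\{0,\dots,N\}^I$. That is the case $\ell=N$, for which Karpovsky and Milman [KM78] proved $P_N(d,m,N)=\Phi_N(d,m,N)$. The first bound has degree $d$ in $N$, and the second has degree $m$. We ask what happens in between. Is the formula $P_\ell=\Phi_\ell$ always valid? If not, what are the true rates of growth in $m$ and $N$?

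Three lines of earlier work bear on this question.

First, when $m=d+1$, the hypothesis says that a 0-1 array has no all-ones interval minor of side $\ell+1$. The bound $O(N^d)$ is then equivalent to the theorem of Marcus and Tardos [MT04] for $d=1$, and to that of Klazar and Marcus [KlM07] for larger $d$. The constants are studied in [Fox13] [CK17] [GT17]. Fox showed that they cannot be polynomial in $\ell$, so the formula fails for large $\ell$.

Second, for general $m$, the list version of Natarajan's lemma [DSS15] [CP23] gives a bound of order $\ell^mm^dN^{(\ell+1)d}$. Hanneke, Meng, Moran and Shaeiri [HMMS26] obtain exactly $\Phi_\ell(d,m,N)$ when the *list DS dimension* is at most $d$. For $\ell\ge2$ our hypothesis does not imply theirs. For instance, delete $(0,0),(1,2),(2,1),(3,3)$ from $\{0,\dots,3\}^2$. Every row and column retains three points, so the 2-DS dimension is 2, but $\dim_2=1$.

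Third, a version of $\dim_\ell$ with margins is used in list regression [PS25].

We first determine when the formula holds.

**Theorem 1.2:** *The equality $P_\ell=\Phi_\ell$ holds for all $d\le m$ and all $N_1,\dots,N_m\ge\ell$ if and only if $\ell\le2$.*

Our main result is that both rates of growth survive for every $\ell$, and that they hold simultaneously. In fact the power of $N$ may be read off from any larger number of thresholds.

**Theorem 1.3:** *For every $h\ge1$ there is a constant $c=c(h)$ with the following property. Let $1\le\ell\le h$, $m\ge2$, $N\ge1$, $1\le d\le m$ and $0\le e\le d$ be integers. If $F\subseteq\{0,\dots,N\}^m$ has $\dim_\ell(F)\le d$ and $\dim_h(F)\le e$, then*
$$|F|\le \ell^{\,m}N^e\,m^{cd}.$$

**Corollary 1.4:** *For $m\ge2$, $1\le d\le m$ and $N\ge\ell$,*
$$\ell^{\,m}\Big(\frac{mN}{\ell^2d}\Big)^d\le P_\ell(d,m,N)\le\ell^{\,m}\big(m^{c(\ell)}N\big)^d.$$

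Proof: For the upper bound take $h=\ell$ and $e=d$. The lower bound follows from Lemma 2.1 below, since $\binom md\ge(m/d)^d$ and $N+1-\ell\ge N/\ell$. □

In dimension one we also find the correct power of $m$.

**Theorem 1.5:** *For every $\ell$ there is a constant $C_\ell$ such that, for all $m$ and all $N_1,\dots,N_m\ge\ell$,*
$$P_\ell(1,m,N_1,\dots,N_m)\le C_\ell\,\Phi_\ell(1,m,N_1,\dots,N_m).$$

The proofs do not assume the Marcus–Tardos theorem. Along the way they give the explicit bound
$$P_\ell(d,m,N)\le2^m(\ell2^{\ell-1})^{m-d}\binom{\ell m+1}{\ell}^d(N+1)^d.\tag{1.1}$$
For $m=2$ and $d=1$ the constant in (1.1) is at most $2\ell\,8^\ell$, compared with a constant of order $\ell^216^\ell$ in [CK17].

## 2. Proofs of the results

The constructions come first.

**Lemma 2.1:** *We always have $P_\ell\ge\Phi_\ell$. For $\ell\ge3$, $P_\ell(1,2,\ell+1)>\Phi_\ell(1,2,\ell+1)$.*

Proof: There are $\Phi_\ell$ vectors with at most $d$ entries greater than $\ell-1$. Suppose they $\ell$-shatter $I$. Every interval of a witnessing division contains a nonnegative integer, so the last interval contains none below $\ell$. A vector in the top cell therefore has $|I|$ entries greater than $\ell-1$, and $|I|\le d$.

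For the second statement, delete $(0,0),(2,2),(4,4)$ from $\{0,\dots,\ell+1\}^2$. This leaves $(\ell+2)^2-3$ points, while $\Phi_\ell=(\ell+2)^2-4$. A witnessing division must put two consecutive labels together and isolate all the others. Given two such divisions, some $a\in\{0,2,4\}$ is isolated by both. The cell of $(a,a)$ is then empty. □

A *mark* is a pair $(a,\theta)$ consisting of an integer $a$, its *anchor*, and an $\ell$-division $\theta$. We say that $F$ *carries* a tuple of marks $((a_i,\theta_i))_{i\in I}$ if $(a_i)_{i\in I}\in F_{|I}$ and the $\theta_i$ witness that $F$ $\ell$-shatters $I$. The empty tuple is carried exactly when $F$ is nonempty. A set $A\subseteq\mathbf Z$ thus carries $(a,\theta)$ if it contains $a$ and meets every interval of $\theta$.

A finite set $\Omega$ of marks has *defect at most $L$* on a finite set $Y\subseteq\mathbf Z$ if every $A\subseteq Y$ carries at least $|A|-L$ of its marks. The next lemma adapts Pajor's proof of Sauer's lemma [Paj85].

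**Lemma 2.2:** *Let $F\subseteq\prod_{i=1}^mY_i$, and let $\Omega_i$ have defect at most $L$ on $Y_i$. Let $w_I(F)$ be the number of tuples in $\prod_{i\in I}\Omega_i$ that $F$ carries. Then*
$$|F|\le\sum_{I\subseteq[m]}L^{m-|I|}w_I(F).$$
*The terms with $|I|>\dim_\ell(F)$ vanish.*

Proof: The last statement is immediate. For the inequality we use induction on $m$, the case $m=0$ being trivial.

For $y\in Y_m$ let $F^y=\{f_{|[m-1]}:f\in F,\ f_m=y\}$. For $I\subseteq[m-1]$ and $\omega\in\prod_{i\in I}\Omega_i$, let $A_\omega$ be the set of $y$ such that $F^y$ carries $\omega$. By induction,
$$|F|=\sum_y|F^y|\le\sum_{I\subseteq[m-1]}L^{m-1-|I|}\sum_\omega|A_\omega|.$$
If $A_\omega\ne\emptyset$, then $F$ carries $\omega$. If $A_\omega$ carries $(a,\theta)\in\Omega_m$, then $F$ carries $\omega$ extended by $(a,\theta)$. Indeed, $a\in A_\omega$ supplies the anchors, and each interval of $\theta$ contains a $y$ for which $F^y$ meets all the cells of $\omega$. Therefore
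$$\sum_\omega|A_\omega|\le L\,w_I(F)+w_{I\cup\{m\}}(F),$$
and substituting finishes the induction. □

Proof (of Theorem 1.2): For $\ell=1$, use the marks with anchor $a$ and threshold $a$, for $1\le a\le N_i$. A set carries the mark of each of its elements except the least.

For $\ell=2$, use the marks with anchor $a$ and thresholds $a,a+1$, for $1\le a\le N_i-1$. A set carries the mark of each of its elements except the least and the greatest.

In both cases there are $N_i+1-\ell$ marks and the defect is at most $\ell$, so Lemma 2.2 gives $P_\ell\le\Phi_\ell$. Lemma 2.1 supplies the rest. □

For general $\ell$ we use two systems of marks. The first has defect $\ell$ but many marks. It gives a bound of the same kind as those in [DSS15] [CP23].

**Lemma 2.3:** *If $F\subseteq\prod_{i=1}^mY_i$, where $1\le|Y_i|\le\Lambda$, and $\dim_\ell(F)\le d$, then $|F|\le\ell^m(m+1)^d\Lambda^{\ell d}$.*

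Proof: For each choice of $y_1<\dots<y_\ell$ in $Y_i$, take the mark with these thresholds and anchor $y_\ell$. There are at most $\Lambda^\ell$ such marks. Any $\ell$ consecutive elements of $A\setminus\{\min A\}$ give a mark that $A$ carries, so the defect is at most $\ell$. Now apply Lemma 2.2. □

The second system has a larger defect but few marks per anchor. Dyadic halving is also used in [Fox13], and small families of divisions are studied in [AKNSS08].

**Lemma 2.4:** *Let $Y$ be an interval of $2^r$ integers. There is a set of marks of defect at most $2^{\ell-1}$ on $Y$ in which all anchors lie in $Y$ and each anchor occurs $\binom r\ell$ times.*

Proof: Halve $Y$ repeatedly. Each $a\in Y$ lies in $r$ of the resulting intervals of size at least 2, counting $Y$ itself. Call the least element of the upper half of such an interval its *midpoint*. Take all marks with anchor $a$ whose thresholds are $\ell$ of these $r$ midpoints.

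Let $A\subseteq Y$ be nonempty. Call one of the intervals a *fork* if $A$ meets both of its halves, and let $\nu(a)$ be the number of forks containing $a$. Descend from $Y$, tossing a fair coin at each fork and otherwise entering the half that meets $A$. We arrive at $a\in A$ with probability $2^{-\nu(a)}$. Hence at most $2^{\ell-1}$ elements of $A$ have $\nu(a)<\ell$.

Any other $a\in A$ lies in forks $D_1\supset\dots\supset D_\ell$. Pick $a_j\in A$ in the half of $D_j$ that does not contain $a$. The midpoint of $D_j$ separates $a_j$ from $a_{j+1},\dots,a_\ell,a$. These $\ell+1$ elements thus lie in distinct intervals of the division given by the $\ell$ midpoints, and $A$ carries a mark anchored at $a$. □

We now obtain the correct power of the number of labels, though with too large a base. The division into blocks follows [MT04] [KlM07]. Later we will need the extra gain that the lemma gives when the small restrictions of $F$ are sparse.

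**Lemma 2.5:** *Let $h,k,n\ge1$, $0\le e\le k$ and $u\ge0$ be integers. Suppose that $F\subseteq\{0,\dots,n-1\}^k$ has $\dim_h(F)\le e$, and that $|F_{|I}|\le2^{-u}n^e$ whenever $|I|\le e$. Then*
$$|F|\le2^k(h2^{h-1})^{k-e}\binom{hk+u+1}{h}^e\,2^{-u}n^e.$$

For $u=0$ the hypothesis on restrictions always holds, and we obtain (1.1).

Proof: We use induction on $n$, for all $k,e,u$ at once. The case $e=k$ is immediate, so let $e<k$. Put
$$L=2^{h-1},\qquad r=hk+u+1,\qquad s=2^r,\qquad R=\binom rh,\qquad U=(hL)^{k-e}R^e2^{-u}n^e.$$
We must show that $|F|\le2^kU$.

Cut each axis into blocks $\{js,\dots,js+s-1\}$, and give each block the marks of Lemma 2.4 with $h$ thresholds. A *cube* is a product of $k$ blocks.

For a tuple $\omega$ of these marks indexed by $I$, let $G_\omega$ be the set of cubes $Q$ such that $F\cap Q$ carries $\omega$. The anchors determine the blocks of $Q$ in the coordinates of $I$. Recording the indices of the other blocks, we may regard $G_\omega$ as a subset of $\{0,\dots,\lceil n/s\rceil-1\}^{[k]\setminus I}$. Applying Lemma 2.2 in every cube gives
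$$|F|\le\sum_{|I|\le e}T_I,\qquad\text{where }T_I=L^{k-|I|}\sum_\omega|G_\omega|.$$
At most $R^{|I|}|F_{|I}|$ tuples $\omega$ indexed by $I$ have $G_\omega\neq\emptyset$.

**Claim 2.6:** *$\dim_h(G_\omega)\le e-|I|$.*

Proof (of Claim 2.6): Suppose that $G_\omega$ $h$-shatters $J\subseteq[k]\setminus I$. Take the witnessing thresholds to be integers and multiply them by $s$. Each cell of the new divisions contains the restriction to $J$ of some cube $Q\in G_\omega$, and $F\cap Q$ meets every cell of $\omega$. So $F$ $h$-shatters $I\cup J$. □

It suffices to show that $T_I\le U$ for each $I$. Write $i=|I|$.

Suppose $i=e$. By the claim, each coordinate takes at most $h$ values on $G_\omega$, so $|G_\omega|\le h^{k-e}$. Thus
$$T_I\le L^{k-e}\cdot R^e2^{-u}n^e\cdot h^{k-e}=U.$$

Suppose $i<e$ and $n\le s$. Then $|G_\omega|\le1$. Also $k\ge2$, so $R\ge\binom{2h}h\ge L$. Thus $T_I\le L^{k-i}R^i2^{-u}n^e\le U$. These two cases include the base of the induction.

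Finally, suppose $i<e$ and $n>s$. Then $\lceil n/s\rceil\le2n/s<n$. The claim and the inductive hypothesis, with $u=0$, give
$$|G_\omega|\le2^{k-i}(hL)^{k-e}R^{e-i}(2n/s)^{e-i}.$$
Using $|F_{|I}|\le n^i$, we get
$$T_I\le(2L)^k\,\frac2s\,(hL)^{k-e}R^en^e=U,$$
because $(2L)^k\cdot2/s=2^{-u}$. □

To lower the base to $\ell$, we cover a fair share of $F$ by boxes with short sides. Lemma 2.5 bounds the number of boxes, and Lemma 2.3 bounds their contents. Conditioning on a few coordinates to shorten the lists of possible labels is in the spirit of the list learners of [BCDMY22]. The pigeonhole step resembles the conditioning argument of [RT12].

Proof (of Theorem 1.3): Let $n=N+1$ and assume $F\ne\emptyset$. A *pattern* is a pair $(J,x)$ with $J\subseteq[m]$ and $x\in\mathbf Z^J$. Its *frequency* $p(J,x)$ is the fraction of $f\in F$ with $f_{|J}=x$. For $f\in F$ and $j\ge0$ put
$$q_j(f)=\min_{|J|\le j}p(J,f_{|J}).$$
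This is positive and nonincreasing in $j$.

Let $u(f)$ be the least integer $u\ge0$ such that $q_e(f)<2^{u+1}n^{-e}$. Since $\sum_{u\ge0}(u+2)^{-2}<1$, we can fix $u$ such that $H=\{f\in F:u(f)=u\}$ satisfies
$$|H|\ge2\delta|F|,\qquad\text{where }\delta=\frac1{2(u+2)^2}.$$

We have $|H_{|I}|\le2^{-u}n^e$ whenever $|I|\le e$. This is trivial if $u=0$. If $u\ge1$, it holds because every pattern $(I,f_{|I})$ with $f\in H$ has frequency at least $2^un^{-e}$.

Let $\mathcal P$ be the set of patterns $(J,f_{|J})$ with $f\in H$ and $|J|\le2d$. There are at most $(m+1)^{2d}$ choices of $J$. Applying Lemma 2.5 to $H_{|J}$ when $|J|>e$, we obtain
$$|\mathcal P|\le B^d2^{-u}n^e,\qquad\text{where }B=(m+1)^2(h2^h)^2(2hd+u+1)^h.$$

Put $\tau=\delta B^{-d}2^un^{-e}$. At most $|\mathcal P|\tau|F|\le\delta|F|$ elements of $H$ have $q_{2d}(f)<\tau$. Let $H'$ consist of the remaining elements of $H$, so that $|H'|\ge\delta|F|$.

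Put $\Lambda=2B/\delta$. To each $(J,x)\in\mathcal P$ we attach a box $\prod_iY_i$. For $i\in J$ let $Y_i=\{x_i\}$, and for $i\notin J$ let
$$Y_i=\{a:\ p(J\cup\{i\},(x,a))\ge p(J,x)/\Lambda\}.$$
Each $Y_i$ has at most $\Lambda$ elements.

**Claim 2.7:** *These boxes cover $H'$.*

Proof (of Claim 2.7): For $f\in H'$,
$$\frac{q_d(f)}{q_{2d}(f)}\le\frac{q_e(f)}\tau\le\frac{2B^d}\delta\le\Lambda^d.$$
Hence $q_{j+1}(f)\ge q_j(f)/\Lambda$ for some $j$ with $d\le j<2d$. Let $J$ attain the minimum that defines $q_j(f)$. For every $i\notin J$,
$$p(J\cup\{i\},f_{|J\cup\{i\}})\ge q_{j+1}(f)\ge p(J,f_{|J})/\Lambda.$$
So $f$ lies in the box of $(J,f_{|J})$. □

We apply Lemma 2.3 to the part of $F$ in each box. Since $B^d/\delta\le\Lambda^d$, $m+1\le\Lambda$ and $\ell\le h$, this gives
$$|F|\le\frac{|\mathcal P|}\delta\,\ell^m(m+1)^d\Lambda^{\ell d}\le\ell^mn^e\,2^{-u}\Lambda^{(h+2)d}.$$

It remains to remove $u$. Because $d\le m$ and $m+u\ge2$, the formula for $\Lambda$ shows that $\Lambda^{h+2}\le(m+u)^\gamma$ for some $\gamma\ge1$ depending only on $h$. Moreover,
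$$m+u\le\gamma m\Big(1+\frac u{\gamma d}\Big)\le2\gamma m\,2^{u/(\gamma d)}.$$
Therefore $|F|\le\ell^mn^e(2\gamma m)^{\gamma d}$. As $n^e\le2^dN^e$ and $m\ge2$, the theorem follows. □

We turn to Theorem 1.5. For the rest of this section, $t=\ell+1$ and all constants depend only on $\ell$.

Call a sequence $(A_1,\dots,A_K)$ of finite sets of integers *free* if the set $\{(y,a):a\in A_y\}$ has $\dim_\ell\le1$. A free sequence stays free if we delete terms, or replace a run of consecutive terms by its union. No $t$ of its terms have $t$ elements in common, so
$$\sum_y\binom{|A_y|}t\le\ell\binom{|\bigcup_yA_y|}t.\tag{2.1}$$

**Lemma 2.8:** *There is an integer $c_1$ such that every free sequence of $K$ sets with union $S$ satisfies*
$$\sum_y|A_y|\le\ell|S|+c_1K.$$

Proof: Let $c_0=2\ell8^\ell$. By (1.1), a free sequence of $G$ subsets of $[K]$ has total size at most $c_0\max(G,K)$. If all its terms have more than $c_0$ elements, it follows that $G<K$ and that the total size is at most $c_0K$.

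For each $a$ lying in more than $\ell$ of the $A_y$, let $R_a=\{y:a\in A_y\}$. The $R_a$ form a free sequence of subsets of $[K]$, and it suffices to bound their total size by $c_1K$.

Those with more than $c_0$ elements contribute at most $c_0K$. Split the others greedily into runs, closing a run as soon as its union has more than $c_0$ elements. By the first paragraph there are at most $K$ runs, counting a last unclosed one. Each has a union of size at most $2c_0$, so by (2.1) it has at most $\ell\binom{2c_0}t$ terms. We may take $c_1=c_0+c_0\ell\binom{2c_0}t$. □

Proof (of Theorem 1.5): Let $F\ne\emptyset$ have $\dim_\ell(F)\le1$, and fix $i\in[m]$. For a prefix $z\in F_{|[j]}$ with $0\le j<i$, let
$$S_z=\{f_i:f\in F,\ f_{|[j]}=z\}.$$
If $j=i-1$, put $\mu(z)=\max(|S_z|-\ell,0)$. Otherwise put $\mu(z)=\frac1\ell\sum_y\mu(zy)$, summing over the *children* $zy\in F_{|[j+1]}$ of $z$.

The sequence $(S_{zy})_y$ is free and has union $S_z$. By (2.1) and downward induction on $j$,
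$$\mu(z)\le\binom{|S_z|}t.\tag{2.2}$$
Set $w=t(c_1+1)$, $c_2=\ell\binom{4w}t$ and $C=tc_2$. Call $z$ *large* if $|S_z|>2w$, and *small* otherwise.

**Claim 2.9:** *If $z$ is large, then $\mu(z)\le C(|S_z|-w)$.*

Proof (of Claim 2.9): We again use downward induction. The case $j=i-1$ holds because $C\ge2$. For smaller $j$, let $z$ have $K$ large children, and define the integer
$$\Delta=\ell(|S_z|-w)-\sum_{zy\text{ large}}(|S_{zy}|-w).$$
Let $\sigma$ be the sum of $\mu$ over the small children. By induction, it suffices to prove that $\sigma\le C\Delta$.

The large children cut the small ones into at most $K+1$ stretches. Split each stretch greedily into runs, closing a run as soon as the union of its sets $S_{zy}$ has more than $2w$ elements. Suppose that $G$ runs are closed, and let $K'=K+G$. There are at most $K'+1$ runs in all, each with a union of size at most $4w$. By (2.1) and (2.2),
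$$\sigma\le c_2(K'+1).$$

Suppose $K'\ge t$. Apply Lemma 2.8 to the sets of the large children together with the unions of the closed runs. This gives
$$\sum_{zy\text{ large}}|S_{zy}|+2wG\le\ell|S_z|+c_1K'.$$
Hence
$$\Delta\ge(w-c_1)K'-\ell w\ge(w/t-c_1)K'=K',$$
and $\sigma\le2c_2\Delta\le C\Delta$.

Suppose $K'\le\ell$. Then $\sigma\le C$ and $\Delta\ge0$, so we are done unless $\Delta=0$. In that event there are exactly $\ell$ large children, each with $S_{zy}=S_z$. Freeness then forces $|S_{zy}|\le\ell$ for every small child, and $\sigma=0$ by (2.2). □

The claim and (2.2) show that the empty prefix has $\mu\le C(N_i+1)$. Unwinding the definition of $\mu$,
$$|F_{|[i]}|-\ell|F_{|[i-1]}|\le\sum_{z\in F_{|[i-1]}}\mu(z)\le C\ell^{i-1}(N_i+1).$$
Multiplying by $\ell^{m-i}$ and summing over $i$ yields
$$|F|\le\ell^m+C\ell^{m-1}\sum_i(N_i+1).$$
Since $N_i+1\le t(N_i+1-\ell)$, we may take $C_\ell=tC$. □

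## 3. An application

We use Theorem 1.3 to count the behaviors of a class of real functions whose values are quantized.

Let $\mathcal F$ be a nonempty class of real functions on a nonempty set $X$. For $\bar x\in X^m$, put
$$\mathcal F_{|\bar x}=\{(f(x_1),\dots,f(x_m)):f\in\mathcal F\}.$$
Let $\dim_\ell(\mathcal F)$ be the supremum of $\dim_\ell(\mathcal F_{|\bar x})$ over all finite samples $\bar x$. Let $\Pi(m,N)$ be the largest number of cells met by $\mathcal F_{|\bar x}$, over all $\bar x\in X^m$ and all choices of an $N$-division for each coordinate.

If $\dim_\ell(\mathcal F)$ is infinite for every $\ell$, then $\Pi(m,N)=(N+1)^m$ identically. Otherwise we define two integers,
$$b=\min\{\ell:\dim_\ell(\mathcal F)<\infty\},\qquad e=\min_\ell\dim_\ell(\mathcal F).$$

**Theorem 3.1:** *There is a constant $\kappa=\kappa(\mathcal F)$ such that, for all $m\ge\max(2,e)$ and $N\ge b$,*
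$$\max\big(b^m,(N+1)^e\big)\le\Pi(m,N)\le m^\kappa\,b^mN^e.$$

Proof: Since $\dim_N(\mathcal F)\ge e$, we have $\Pi(m,N)\ge(N+1)^e$. If $b>1$, then $\dim_{b-1}(\mathcal F)$ is infinite, and refining a family of witnessing divisions gives $\Pi(m,N)\ge b^m$.

For the upper bound, choose $h\ge b$ with $\dim_h(\mathcal F)=e$. Replace each entry of each vector in $\mathcal F_{|\bar x}$ by the index of the interval containing it. This produces a subset of $\{0,\dots,N\}^m$ and increases none of the dimensions. Apply Theorem 1.3 with $\ell=b$ and $d=\min(m,\max(1,\dim_b(\mathcal F)))$. □

Thus the exponential base in $m$ and the polynomial degree in $N$ are both integers. For a fixed finite alphabet, integrality of the base is a known phenomenon [KM78] [HY09]. The theorem adds the statement about $N$ and the joint bound.

Let $\mathcal N(\epsilon,F)$ be the least number of closed $L^\infty$ balls of radius $\epsilon$ that cover $F$.

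**Corollary 3.2:** *If the functions in $\mathcal F$ take values in $[0,M]$, then for $m\ge\max(2,e)$, $\bar x\in X^m$ and $0<\epsilon\le M/(2b)$,*
$$\mathcal N(\epsilon,\mathcal F_{|\bar x})\le m^\kappa\,b^m\Big(\frac M{2\epsilon}\Big)^e.$$

Proof: Let $N=\lfloor M/(2\epsilon)\rfloor$ and use the thresholds $2\epsilon,4\epsilon,\dots,2N\epsilon$. The part of each cell inside $[0,M]^m$ lies in one ball. □

A class of finite pseudo-dimension $d$ has $b=1$. For such a class, the corollary lowers the exponent of $1/\epsilon$ in [HL91, Lemma 3.2] from $d$ to $e$, at the cost of a larger power of $m$.

The gap can be arbitrarily large. Let $\mathcal G$ be a class of 0-1 functions of VC-dimension $v$, and let $\mathcal F=\{g+\lambda:g\in\mathcal G,\ 0\le\lambda\le1\}$. Its pseudo-dimension is finite and at least $v$. On any two points, however, $\mathcal F$ consists of at most four segments. These meet at most $4(2h+1)$ of the $(h+1)^2$ cells of two $h$-divisions, so $e=1$.

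## 4. Conclusion

We have determined the size of the largest sets with $\dim_\ell\le d$ exactly for $\ell\le2$, up to a constant factor for $d=1$, and up to a factor $m^{O_\ell(d)}$ in general.

The order on the labels is essential. In [HL91] the pseudo-dimension and the graph dimension give the same bound, but this agreement ends at $\ell=1$. Suppose that the three intervals of a 2-division are replaced by two singletons and the complement of their union. The incidence relation of a projective plane then has dimension 1 and about $N^{3/2}$ elements.

We have not found the correct power of $m$ when $\ell\ge3$ and $d\ge2$. We conjecture that it is $d$, that is, that $P_\ell(d,m,N)\le C_{\ell,d}\,\Phi_\ell(d,m,N)$. Inequality (1.1) proves this when $m$ is bounded, and Lemma 2.3 proves it when $N$ is bounded.
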